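\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}

\title{An exact test for the stabilization of unstable equilibria by step size adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} Suppose that a stochastic approximation
scheme may reduce each of its step sizes by a factor that depends on
the past. The limiting differential equation is then unchanged. We
determine, in every dimension and outside a null set of Jacobians,
which of its unstable equilibria can nevertheless become limits of the
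iterates. The answer is the sign of one number, obtained from the
Jacobian and the noise covariance by a linear program over subharmonic
functions. If it is positive, every adaptation rule avoids the
equilibrium almost surely. If it is negative, a rule that does not know
the location of the equilibrium stabilizes it. A hyperbolic equilibrium
can be stabilized for some noise covariance if and only if its
linearization can be stabilized by a single control input. Stochastic
gradient descent with isotropic noise can be held at the saddles of
index one and at no others. With correlated noise it can be held at a
local maximum, in any dimension.

\section{Introduction}

The long run behavior of stochastic approximation \cite{robbins} is
usually read off from a limiting ordinary differential equation
(o.d.e.), see \cite{benaim}. Two kinds of results support this
practice. Stability tests such as \cite{borkarmeyn}, \cite{liu},
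\cite{vidyasagar} give bounded iterates when the o.d.e.\ is stable in a
strong enough sense. Theorems on the avoidance of traps
\cite{pemantle}, \cite{brandiere} show that nondegenerate noise
prevents convergence to a linearly unstable equilibrium.\\

Kamal \cite{kamal} proposed to use the step size itself as a
stabilizer. He divides the $n$th step by a factor, at least one, that
depends on the current iterate, and he proves boundedness when the
o.d.e.\ has a suitable Lyapunov function. The appeal of this device is
that it changes only the speed at which the o.d.e.\ is followed. His
factor is eventually equal to one, so the question remains of what such
a factor can do if it is allowed to act forever. Is stability of the
o.d.e.\ needed at all? A user of adaptive step sizes would put the same
question the other way: which unstable equilibria are avoided no matter
how the steps are adapted? The theorems on traps do not say. They
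concern deterministic step sizes, as do their recent extensions
\cite{bianchi}, \cite{mertikopoulos}, \cite{raimond}. The result of
\cite{musat} allows a line search but has no noise.\\

We answer the question by an exact test. Let the Jacobian at the
equilibrium have $k\geq1$ unstable eigenvalues, and let $B$ be its
unstable part, in coordinates in which the noise has identity
covariance. Let $\Lambda$ be the best rate at which a smooth subharmonic
function with $V(ru)=V(u)+\log r$ can increase along $\dot u=Bu$.
Theorem~\ref{main} says that no rule can produce convergence to the
equilibrium if $\Lambda>0$, and that a hyperbolic equilibrium can be
stabilized if $\Lambda<0$. One unstable direction can always be
stabilized. For two, $\Lambda$ is the least eigenvalue of $(B+B^T)/2$.
There is no bound on the number of unstable directions that one scalar
step size can stabilize. By Theorem~\ref{single}, some noise covariance
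makes this possible exactly when every unstable eigenvalue has
geometric multiplicity one. This is the condition of Hautus
\cite{hautus} for stabilization by a single input.\\

The mechanism is that a step size $\gamma$ injects variance
proportional to $\gamma$ per unit of o.d.e.\ time. A rule for the step
size is thus a feedback law for the intensity of the noise. That noise
can stabilize is classical \cite{khasminskii}, \cite{arnold} (see
\cite{bardi} for controlled diffusions), and for $k=1$ our rule imitates
Khasminskii's scalar example. We also borrow his reduction to the sphere
and his Lyapunov functions of small degree, as well as the linear
programming duality of ergodic control \cite{bhatt}. The main work is
to show that for $k\geq 3$ the sufficient condition and the necessary
condition meet. Duality yields only a singular subharmonic function,
and this has to be smoothed without losing its monotonicity along the
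flow.

\section{Preliminaries}

Constants written $c$ are positive and may change from line to line.
We write $\E_n$ for conditional expectation given $\mathcal F_n$.\\

We study the $\R^d$-valued iteration
\begin{equation}\label{SA}
x_{n+1}=x_n+\gamma_nY_{n+1},\qquad Y_{n+1}=h(x_n)+M_{n+1},
\end{equation}
where $(x_n)$ and $(M_n)$ are adapted to a filtration $(\mathcal F_n)$.
Nominal step sizes $a(n)>0$ are given. A \emph{rule} is any sequence of
$\mathcal F_n$-measurable step sizes with
\begin{equation}\label{ceiling}
0<\gamma_n\leq a(n).
\end{equation}
Thus $\gamma_n$ is chosen before $M_{n+1}$ is seen. The step sizes
$a(n)/g(x_n)$ of \cite{kamal} form a rule. The following assumptions
are in force throughout.

\begin{itemize}
\item[\textbf{(A1)}] $h$ is measurable, $h(x^*)=0$, and $h$ is $C^3$
near $x^*$. The matrix $A=Dh(x^*)$ has exactly $k\geq1$ eigenvalues
with positive real part, counted with algebraic multiplicity.

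\item[\textbf{(A2)}] There are $1/2<\alpha\leq\alpha'<1$ such that
$n^{-\alpha'}\leq a(n)\leq n^{-\alpha}$ for all large $n$.

\item[\textbf{(A3)}] Whenever $x_n$ lies in a fixed neighbourhood of $x^*$,
\[
\E_nM_{n+1}=0,\qquad \|M_{n+1}\|\leq c,\qquad
\E_n[M_{n+1}M_{n+1}^T]=\Sigma(x_n).
\]
Here $\Sigma(\cdot)$ is $C^2$ and $\Sigma:=\Sigma(x^*)$ is positive
definite.
\end{itemize}

The event of interest is
\[
\mathcal C=\Big\{x_n\to x^*\ \text{ and }\ \sum_n\gamma_n=\infty\Big\}.
\]
On $\mathcal C$ the step sizes satisfy both Robbins--Monro conditions.
We call $x^*$ \emph{stabilizable} if for every $\epsilon>0$ there are a
rule and a $\delta>0$ such that $\Pp[\mathcal C]\geq1-\epsilon$
whenever $\|x_0-x^*\|\leq\delta$. We call $x^*$ \emph{unreachable} if
$\Pp[\mathcal C]=0$ for every rule and every initial condition. As
usual, $A$ is \emph{hyperbolic} if it has no eigenvalue on the
imaginary axis.\\

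Let $E$ be the invariant subspace of $A$ that belongs to the
eigenvalues with nonpositive real part. Choose a $k\times d$ matrix $P$
and define the $k\times k$ matrix $B$ by
\begin{equation}\label{PB}
\ker P=E,\qquad P\Sigma P^T=I,\qquad PA=BP.
\end{equation}
This determines $B$ up to orthogonal conjugation. The eigenvalues of
$B$ have positive real part, so there is a positive definite $Q$ with
\begin{equation}\label{Q}
QB+B^TQ=I.
\end{equation}
In the proofs we translate coordinates so that $x^*=0$.

\section{A test for stabilizability}

Let $\mathcal V$ be the set of $C^\infty$ functions on
$\R^k\setminus\{0\}$ such that $V(ru)=V(u)+\log r$ for all $r>0$. Put
$\dot V(u)=Bu\cdot\nabla V(u)$. For $V\in\mathcal V$ this function is
constant on rays. Define
\begin{equation}\label{Lambda}
\Lambda=\Lambda(A,\Sigma):=\sup\Big\{\min_{u\neq0}\dot V(u):\
V\in\mathcal V,\ \Delta V\geq0\Big\},
\end{equation}
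with $\sup\emptyset=-\infty$. The constraint $\Delta V\geq0$ is what
allows $\Lambda$ to be negative. Indeed, by~(\ref{Q}) the function
$V_0(u)=\frac12\log u^TQu$ always satisfies
\[
\lambda_0:=\min\dot V_0>0.
\]

For $k\geq2$, let $S$ be the unit sphere of $\R^k$, with uniform
probability measure $\sigma$ and Laplacian $\Delta_S$. We identify a
function on $S$ with the measure that has this density with respect to
$\sigma$. If $V(u)=\log\|u\|+v(u/\|u\|)$, then on $S$
\begin{equation}\label{polar}
\dot V=q+Xv,\qquad \Delta V=k-2+\Delta_Sv.
\end{equation}
Here $q(\theta)=\theta\cdot B\theta$, and $Xv$ is the derivative of $v$
along the tangent field $X(\theta)=B\theta-q(\theta)\theta$.

\begin{lemma}\label{low}
If $k=1$ then $\Lambda=-\infty$. If $k=2$ then $\Lambda$ is the least
eigenvalue of $(B+B^T)/2$.
\end{lemma}
\begin{proof}
If $k=1$, every $V\in\mathcal V$ has $V''=-u^{-2}<0$. If $k=2$, the
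constraint reads $v''\geq0$ on the circle. So $v$ is constant and
$\Lambda=\min q$.
\end{proof}

For $k\geq3$ we use three standard facts.
\begin{itemize}
\item The sphere has a Green function $G$, of mean zero in each
variable \cite[Chapter 4]{aubin}. For a finite measure $\nu$, the
function $-\int G(\cdot,\theta')\nu(d\theta')$ is the mean zero
solution of $\Delta_Sv=\nu-\nu(S)\sigma$. The usual estimates on $G$
imply
\begin{equation}\label{green}
-c\leq G(\theta,\theta')\leq c\|\theta-\theta'\|^{5/2-k},\qquad
\|\nabla_\theta G(\theta,\theta')\|\leq c\|\theta-\theta'\|^{2-k}.
\end{equation}
\item Kato's inequality \cite{brezis}: if $f,g$ are locally integrable
and $\Delta f\geq g$ in the sense of distributions, then
$\Delta f^+\geq\mathbb I\{f>0\}g$.
\item The Riesz composition formula \cite{landkof}:
\[
\int_{\R^k}\|\theta-y\|^{1-k}\|y-z\|^{1-k}dy=c\|\theta-z\|^{2-k}.
\]
\end{itemize}

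The next lemma shows that singular functions give lower bounds on
$\Lambda$ too.

\begin{lemma}\label{smooth}
Let $k\geq3$. Let $v\in W^{1,1}(S)$ be bounded above, with
$k-2+\Delta_Sv\geq0$ in the sense of distributions and
$q+Xv\geq\lambda$ a.e. Then
$\Lambda\geq\lambda_1:=\min\{\lambda,\lambda_0\}$.
\end{lemma}
\begin{proof}
We first make the function bounded. Let $v_0$ be the restriction of
$V_0$ to $S$. For $T>0$ put
\[
w=\max\{v,v_0-T\},\qquad S_T=\{v\leq v_0-T\}.
\]
Then $w$ is bounded, $q+Xw\geq\lambda_1$ a.e., and $\sigma(S_T)\to0$ as
$T\to\infty$. Apply Kato's inequality to $f=(v-v_0+T)(u/\|u\|)$ and
$g=-\Delta V_0$. With $K=\max_S|\Delta V_0|$ it gives
\[
k-2+\Delta_Sw\geq-K\,\mathbb I_{S_T}.
\]
Let $z$ solve $\Delta_Sz=K(\mathbb I_{S_T}-\sigma(S_T))$. The sphere
has dimension $k-1$, so the gradient bound in~(\ref{green}) is
uniformly integrable. Hence $\sup\|\nabla z\|\to0$ as $T\to\infty$. Fix
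$\epsilon\in(0,1)$ and put $w_1=(1-\epsilon)(w+z)$. For large $T$,
\[
k-2+\Delta_Sw_1\geq\epsilon(k-2)-K\sigma(S_T)\geq0,\qquad
q+Xw_1\geq\lambda_1-c\epsilon,
\]
with $c$ independent of $\epsilon$. After a change on a null set,
$U(u)=\log\|u\|+w_1(u/\|u\|)$ is therefore a locally bounded
subharmonic function on $\R^k\setminus\{0\}$, and
$\dot U\geq\lambda_1-c\epsilon$ a.e.\\

We next claim that
\begin{equation}\label{dini}
\Gamma:=\sup_{\theta\in S}\int_{\|y-\theta\|<1/4}
\|\nabla U(y)\|\,\|y-\theta\|^{1-k}dy<\infty.
\end{equation}
On the annulus $1/2<\|y\|<2$ the Riesz decomposition reads
\[
U(y)=H(y)-\int\|y-y'\|^{2-k}\mu(dy'),
\]
with $H$ harmonic and $\mu$ a finite positive measure. Both $U$ and $H$
are bounded on $S$, so the potential of $\mu$ is bounded on $S$. For
$3/4\leq\|y\|\leq5/4$ we have
$\|\nabla U(y)\|\leq c+c\int\|y-y'\|^{1-k}\mu(dy')$ a.e. By the
composition formula, the integral in~(\ref{dini}) is at most
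$c+c\int\|\theta-y'\|^{2-k}\mu(dy')$. This proves the claim.\\

Finally we average over small rotations. Let $D=\dim SO(k)$. For
$j\geq3$ let $\eta_j\leq c2^{jD}$ be a smooth probability density on
$SO(k)$ supported in $\{\|\Theta-I\|<2^{-j}\}$. Put
\[
U_j(u)=\int U(\Theta u)\,\eta_j(\Theta)\,d\Theta.
\]
Since $SO(k)$ acts transitively on $S$ and commutes with $\Delta$, we
have $U_j\in\mathcal V$ and $\Delta U_j\geq0$. For $\theta\in S$,
\[
\dot U_j(\theta)=\int\Big[\dot U(\Theta\theta)+
(\Theta B-B\Theta)\theta\cdot\nabla U(\Theta\theta)\Big]
\eta_j(\Theta)\,d\Theta,
\]
and $\|\Theta B-B\Theta\|\leq c2^{-j}$ on the support of $\eta_j$. The
law of $\Theta\theta$ is carried by the cap of radius $2^{-j}$ around
$\theta$. Its density is an average of $\eta_j$ over a coset of
$SO(k-1)$, which has dimension $D-(k-1)$, so the density is at most
$c2^{j(k-1)}$. Since $\nabla U$ is homogeneous, $2^{-j}$ times the
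integral of $\|\nabla U\|$ over the cap is at most a constant times its
integral over the ball of radius $2^{1-j}$ around $\theta$. Thus
\[
\dot U_j(\theta)\geq\lambda_1-c\epsilon-
c\,2^{j(k-1)}\int_{\|y-\theta\|<2^{1-j}}\|\nabla U(y)\|\,dy.
\]
The sum of the last term over all $j\geq3$ is at most $c\Gamma$,
uniformly in $\theta$. So the subharmonic function
$V=(U_3+\dots+U_{J+2})/J\in\mathcal V$ satisfies
$\dot V\geq\lambda_1-c\epsilon-c\Gamma/J$. Let $J\to\infty$ and then
$\epsilon\to0$.
\end{proof}

We can now show that when no subharmonic function increases along the
flow, there is a stabilizing noise intensity $\phi$.

\begin{proposition}\label{dual}
If $\Lambda<0$, there are $V\in\mathcal V$ and a smooth positive
function $\phi$ on $\R^k\setminus\{0\}$, homogeneous of degree two,
such that
\begin{equation}\label{super}
\dot V+\tfrac12\phi\,\Delta V\leq-c<0\quad\text{on }\R^k\setminus\{0\}.
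\end{equation}
\end{proposition}
\begin{proof}
For $k=1$ take $V=\log|u|$ and $\phi=4Bu^2$. Let $k\geq2$. For a smooth
positive function $m$ on $S$, let $\rho_m$ be the mean zero solution of
$\Delta_S\rho_m=\operatorname{div}(mX)$, and put
\[
\mathcal J(m)=\int qm\,d\sigma-(k-2)\min_S\rho_m.
\]
We claim that $\mathcal J(m)<0$ for some $m$. If $k=2$, then $\min q<0$
by Lemma~\ref{low}, and it suffices to concentrate $m$ where $q<0$. Let
$k\geq3$ and suppose that the claim fails. We have
$\mathcal J(m)=\max_\nu\mathcal J(m,\nu)$, where $\nu$ ranges over the
probability measures on $S$ and
\[
\mathcal J(m,\nu)=\int qm\,d\sigma-(k-2)\int\rho_m\,d\nu.
\]
This is affine in each variable and continuous in $\nu$, and the set of
$\nu$ is convex and weakly compact. The minimax theorem \cite{fan}
gives a single $\nu$ with $\mathcal J(m,\nu)\geq0$ for all $m$. Put
\begin{equation}\label{potential}
v=-(k-2)\int G(\cdot,\theta')\,\nu(d\theta').
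\end{equation}
By~(\ref{green}), $v$ is in $W^{1,1}(S)$ and is bounded above. Also
$k-2+\Delta_Sv=(k-2)\nu\geq0$, and
\[
(k-2)\int\rho_m\,d\nu=\int v\,\Delta_S\rho_m\,d\sigma
=-\int m\,Xv\,d\sigma.
\]
Hence $\int m(q+Xv)\,d\sigma\geq0$ for all $m$, so $q+Xv\geq0$ a.e.
Lemma~\ref{smooth} gives $\Lambda\geq0$, a contradiction.\\

Take $m$ with $\mathcal J(m)<0$ and put
$\rho=\rho_m-\min\rho_m+\epsilon$. For small $\epsilon>0$ we have
$\rho>0$ and
\[
\ell:=\int\big(qm+(k-2)\rho\big)\,d\sigma<0.
\]
The elliptic operator $L=\rho\Delta_S+mX$ has index zero. Its kernel
consists of the constants, by the strong maximum principle. Moreover
$L^*1=\Delta_S\rho-\operatorname{div}(mX)=0$. So its range consists of
all functions of mean zero, and there is a smooth $v$ with
$Lv=\ell-qm-(k-2)\rho$. By~(\ref{polar}), the corresponding
$V\in\mathcal V$ satisfies $m\dot V+\rho\Delta V=\ell$ on $S$. Set
$\phi=2\rho/m$ on $S$ and extend by homogeneity.
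\end{proof}

\section{Sufficiency of the test}

In this section $A$ is hyperbolic and $\Lambda<0$. Take $V$ and $\phi$
from Proposition~\ref{dual}, and put $\phi(0)=0$. The function
$W=e^{pV}$ is homogeneous of degree $p$. Since $\phi\|\nabla V\|^2$ is
bounded, we can fix $p\in(0,1)$ and $\kappa>0$ such that
\begin{equation}\label{W}
\dot W+\tfrac12\phi\,\Delta W
=pW\Big(\dot V+\tfrac12\phi\,\Delta V+\tfrac p2\phi\|\nabla V\|^2\Big)
\leq-2\kappa W.
\end{equation}
Fix $\beta\in(\alpha',1)$ so close to $1$ that
\begin{equation}\label{beta}
\beta+p(\beta-\alpha')/2>1,
\end{equation}
and write $b_n=n^{-\beta}$. The rule estimates the equilibrium by
\[
\hat x_n=\frac1n\sum_{i=0}^{n-1}\big(x_i-A^{-1}Y_{i+1}\big).
\]
It has two parameters $N$ and $\delta$, and is given by
\begin{equation}\label{rule}
\gamma_n=
\begin{cases}
a(n)\wedge\delta, & n<N,\\
a(n)\wedge\big(b_n\vee\phi(P(x_n-\hat x_n))\big), & n\geq N.
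\end{cases}
\end{equation}
By \textbf{(A2)}, $\gamma_n\geq b_n$ for $n\geq N$ when $N$ is large.
So $\sum_n\gamma_n=\infty$ on every sample path.

\begin{remark}
The rule is built from $A$, $\Sigma$ and the observations. Its
parameters depend on the bounds in \textbf{(A1)}--\textbf{(A3)} and on
the desired probability. It does not use the location of $x^*$ or the
values of $h$.
\end{remark}

Put $u_n=Px_n$ and $s_n=\Pi x_n$, where $\Pi:\R^d\to\R^{d-k}$ is linear
and its kernel is the unstable subspace of $A$. Then $\Pi A=A_s\Pi$ for
a Hurwitz matrix $A_s$. We choose $\Pi$ so that
$s\cdot A_ss\leq-\mu\|s\|^2$ for some $\mu>0$. Given $N$, take $\delta$
so small that $\|x_0\|\leq\delta$ forces $\|x_i\|\leq1/N$ for all
$i\leq N$. Let $\tau$ be the first $n\geq N$ at which one of the
following fails:
\[
\text{(a) }\phi(u_n)\leq\tfrac12n^{-\alpha'},\qquad
\text{(b) }\|s_n\|\leq n^{-1/4},\qquad
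\text{(c) }\Big\|\sum_{i=1}^nM_i\Big\|\leq n^{1-\beta/2}.
\]
Below, $N$ is large and constants do not depend on it. For
$N\leq n<\tau$, (a) and (b) give $\|x_n\|\leq cn^{-1/4}$. Using also
(c), we get
\begin{equation}\label{errors}
\|h(x_n)-Ax_n\|\leq cn^{-1/2},\qquad
\|\hat x_n\|\leq cn^{-1/2}+cn^{-\beta/2}\leq c\sqrt{b_n}.
\end{equation}

The function $W$ has a cusp at the origin, which we cut off. Let
$\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$
on $[2,\infty)$. Put $W_n(u)=W(u)\chi(\|u\|^2/b_n)$.

\begin{lemma}\label{drift}
If $N$ is large, then on $\{N\leq n<\tau\}$
\[
\E_nW_{n+1}(u_{n+1})\leq(1-\kappa b_n)W_n(u_n)+cb_n^{1+p/2}.
\]
\end{lemma}
\begin{proof}
By~(\ref{PB}) and~(\ref{errors}),
\[
u_{n+1}=u_n+\gamma_n(Bu_n+e_n+PM_{n+1}),\qquad\|e_n\|\leq c\sqrt{b_n},
\]
where $e_n$ is $\mathcal F_n$-measurable. The conditional covariance of
$PM_{n+1}$ is $I+O(N^{-1/4})$. Let $R$ be a large constant.\\

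Suppose first that $\|u_n\|\geq R\sqrt{b_n}$. By~(\ref{errors}),
$\phi(u_n-P\hat x_n)=\phi(u_n)(1+O(1/R))$. This number exceeds $b_n$,
and by (a) it is at most $a(n)$. So it equals $\gamma_n$. In particular
$\gamma_n$ is of order $\|u_n\|^2$, and
$\|u_{n+1}-u_n\|\leq c\gamma_n\leq\|u_n\|/2$. The derivatives of $W$ of
order $j$ are $O(\|u\|^{p-j})$. Taylor's formula, with a remainder
$O(\gamma_n^3\|u_n\|^{p-3})$, therefore gives
\[
\E_nW(u_{n+1})-W(u_n)=\gamma_n\big(\dot W+\tfrac12\phi\,\Delta W\big)(u_n)
+\gamma_nW(u_n)\,O\big(R^{-1}+N^{-1/4}\big).
\]
Fix $R$ large. For large $N$ the right side is at most
$-\kappa\gamma_nW(u_n)$, by~(\ref{W}). The claim follows in this case,
because $\gamma_n\geq b_n$, $W_n(u_n)=W(u_n)$ and $W_{n+1}\leq W$.\\

Suppose now that $\|u_n\|<R\sqrt{b_n}$. Then $\gamma_n\leq cb_n$ and
$W_n(u_n)\leq cb_n^{p/2}$. On all of $\R^k$ we have
\[
\|\nabla W_n\|\leq cb_n^{(p-1)/2},\quad
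\|\nabla^2W_n\|\leq cb_n^{(p-2)/2},\quad
|W_{n+1}-W_n|\leq cb_n^{p/2}/n.
\]
A second order expansion and $1/n\leq b_n$ give
$\E_nW_{n+1}(u_{n+1})\leq W_n(u_n)+cb_n^{1+p/2}$. The term
$\kappa b_nW_n(u_n)$ is absorbed by increasing $c$.
\end{proof}

\begin{proposition}\label{sufficient}
Under the rule~(\ref{rule}), $\Pp[\tau<\infty]\to0$ as $N\to\infty$,
uniformly in $\|x_0\|\leq\delta$. Consequently $x^*$ is stabilizable.
\end{proposition}
\begin{proof}
Put $Z_n=n^{p\alpha'/2}W_n(u_n)$, so that $Z_N=0$. Since
$nb_n\to\infty$, Lemma~\ref{drift} gives, on $\{N\leq n<\tau\}$,
\[
\E_nZ_{n+1}\leq Z_n+cn^{-\beta-p(\beta-\alpha')/2}.
\]
If (a) fails at time $\tau$, then
$\|u_\tau\|^2\geq c\tau^{-\alpha'}\geq2b_\tau$, so $Z_\tau\geq c$. By
optional stopping, this has probability at most
$c\sum_{n\geq N}n^{-\beta-p(\beta-\alpha')/2}$, which tends to zero
by~(\ref{beta}).\\

For (b), fix an even integer $l\geq4$ with $l(\alpha/2-1/4)>1$. On
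$\{N\leq n<\tau\}$, Taylor's formula, (\ref{errors}) and Young's
inequality give
\begin{align*}
\E_n\|s_{n+1}\|^l
&\leq(1-l\mu\gamma_n)\|s_n\|^l+c\gamma_n\big(n^{-1/2}\|s_n\|^{l-1}
+\gamma_n\|s_n\|^{l-2}+\gamma_n^{l-1}\big)\\
&\leq(1-\mu b_n)\|s_n\|^l+cn^{-\alpha l/2}.
\end{align*}
Thus $Z_n'=n^{l/4}\|s_n\|^l$ satisfies
$\E_nZ'_{n+1}\leq Z'_n+cn^{-l(\alpha/2-1/4)}$, and
$Z_N'\leq cN^{-3l/4}$. Failure of (b) at time $\tau$ means
$Z'_\tau>1$. Its probability tends to zero, again by optional stopping.\\

The noise is bounded up to time $\tau$. By Azuma's inequality, (c)
fails at time $\tau$ with probability at most
$\sum_{n\geq N}2d\exp(-cn^{1-\beta})$, which also tends to zero.
Finally, on $\{\tau=\infty\}$ we have $\|x_n\|\leq cn^{-1/4}$, so
$\mathcal C$ occurs.
\end{proof}

\section{Necessity of the test}

In this section the rule is arbitrary and $A$ need not be hyperbolic.
When $k=2$ the function in~(\ref{Lambda}) is harmonic, which leaves no
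room for a fixed error in the covariance. We therefore choose
coordinates in which the covariance is exactly the identity along the
centre-stable manifold.

\begin{lemma}\label{chart}
There is a $C^2$ map $u(\cdot)$ from a neighbourhood of $x^*=0$ to
$\R^k$, with $u(0)=0$, such that
\[
Du(x)h(x)=B(x)u(x),\qquad Du(x)\Sigma(x)Du(x)^T=I+O(\|u(x)\|),
\]
where $B(\cdot)$ is continuous and $B(0)=B$.
\end{lemma}
\begin{proof}
By the centre-stable manifold theorem \cite{kelley}, there is a $C^3$
manifold through $0$, with tangent space $E$ at $0$, to which $h$ is
tangent near $0$. Write it as $\{\tilde u=0\}$ with $\tilde u\in C^3$
and $D\tilde u(0)=P$. The matrix
$C(x)=D\tilde u(x)\Sigma(x)D\tilde u(x)^T$ is $C^2$ and $C(0)=I$. Put
$u=C^{-1/2}\tilde u$. Then $Du=C^{-1/2}D\tilde u+O(\|u\|)$, which gives
the second identity.

Complete $u$ to a $C^2$ chart $(u,s)$. The $C^1$ function $f=Du\,h$
vanishes on $\{u=0\}$, so $f=B(x)u$ with
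$B(x)=\int_0^1\partial_uf(tu,s)\,dt$. Differentiating at $0$ gives
$B(0)P=PA$, so $B(0)=B$.
\end{proof}

From now on $u_n=u(x_n)$ and $d_n=u_{n+1}-u_n$. Let $\mathcal N$ be a
small ball around $0$. For $x_n\in\mathcal N$ and $n$ large, we have
$d_n=\gamma_nDu(x_n)Y_{n+1}+O(\gamma_n^2)$. Hence
$\|d_n\|\leq c\gamma_n$ and
\begin{equation}\label{moments}
\E_nd_n=\gamma_nB(x_n)u_n+O(\gamma_n^2),\qquad
\E_n[d_nd_n^T]=\gamma_n^2\big(I+O(\|u_n\|+\gamma_n)\big).
\end{equation}
The constants remain valid when $\mathcal N$ is made smaller. Fix
$\eta\in(1/2,\alpha)$. We first show that a rule with
$\sum_n\gamma_n=\infty$ cannot keep $\|u_n\|$ below $n^{-\eta}$.

\begin{lemma}\label{spread}
Almost surely on $\mathcal C$, $\|u_n\|>n^{-\eta}$ for infinitely many
$n$.
\end{lemma}
\begin{proof}
Take $\mathcal N$ small. By~(\ref{Q}) and~(\ref{moments}), for
$x_n\in\mathcal N$ and $n$ large,
\begin{align*}
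\E_n[u_{n+1}^TQu_{n+1}]-u_n^TQu_n
&=2\gamma_nu_n^TQB(x_n)u_n+\gamma_n^2\big(\tr Q+O(\|u_n\|+\gamma_n)\big)\\
&\geq c\gamma_n^2.
\end{align*}
Fix a large $N$. Let $\tau$ be the first $n\geq N$ with
$x_n\notin\mathcal N$ or $\|u_n\|>n^{-\eta}$. On $\{\tau>N\}$ the
process $n^{2\eta}u_n^TQu_n$, stopped at $\tau$, is bounded, because
$\|d_n\|\leq cn^{-\alpha}$. Before $\tau$ its conditional mean
increments are at least $cn^{2\eta}\gamma_n^2$. Hence
\[
\E\sum_{N\leq n<\tau}n^{2\eta}\gamma_n^2<\infty.
\]
Since $\sum_nn^{-2\eta}<\infty$, the Cauchy--Schwarz inequality gives
$\sum_n\gamma_n<\infty$ a.s.\ on $\{\tau=\infty\}$. This holds for
every large $N$, which proves the lemma.
\end{proof}

The distance $n^{-\eta}$ is much larger than any later step. If
$\Lambda>0$, no rule can be sure of coming back from it.

\begin{lemma}\label{escape}
Let $\Lambda>0$. There are a ball $\mathcal N$ around $0$ and a number
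$\pi<1$ such that, for all large $N$,
\[
\Pp\big[x_n\in\mathcal N\text{ for all }n\geq N,\text{ and }x_n\to0
\,\big|\,\mathcal F_N\big]\leq\pi
\]
a.s.\ on $\{x_N\in\mathcal N,\ \|u_N\|>N^{-\eta}\}$.
\end{lemma}
\begin{proof}
Take $V\in\mathcal V$ with $\Delta V\geq0$ and $\min\dot V>0$. For small
$\mathcal N$ we have $B(x)u\cdot\nabla V(u)\geq0$ for all
$x\in\mathcal N$ and $u\neq0$. Note that $e^{V(u)}$ is comparable to
$\|u\|$. Also $\|\nabla V(u)\|\geq1/\|u\|$, because $u\cdot\nabla V=1$.
For constants $K$ and $R$ to be chosen, put
\[
F=f\circ V,\qquad f(t)=t+Ke^t+KN^{-\alpha}e^{-t},\qquad r=RN^{-\alpha}.
\]
Given $K$, take $R$ so large and $\mathcal N$ so small that on the
annulus
\[
\mathcal A=\Big\{r/2\leq\|u\|\leq2\sup_{x\in\mathcal N}\|u(x)\|\Big\}
\]
we have $\|u\|\leq1$, $Ke^V\leq1/2$ and $KN^{-\alpha}e^{-V}\leq1/2$.
There $1/2\leq f'(V)\leq3/2$, while $|f''(V)|$ and $|f'''(V)|$ are at
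most $1$. So on $\mathcal A$, with constants independent of $K$, $R$
and $N$,
\[
\big|F-\log\|u\|\big|\leq c,\qquad
\|\nabla^jF\|\leq c\|u\|^{-j}\quad(j=1,2,3),
\]
\[
\Delta F\geq f''(V)\|\nabla V\|^2\geq
cK\big(\|u\|^{-1}+N^{-\alpha}\|u\|^{-3}\big).
\]

Let $\tau$ be the first $n\geq N$ with $x_n\notin\mathcal N$ or
$\|u_n\|\leq r$. For $N\leq n<\tau$ we have $\gamma_n\leq N^{-\alpha}$,
so $\|d_n\|\leq\|u_n\|/2$ if $R$ is large. The segment from $u_n$ to
$u_{n+1}$ then lies in $\mathcal A$. By Taylor's formula
and~(\ref{moments}),
\begin{align*}
\E_nF(u_{n+1})-F(u_n)\geq{}&\gamma_nB(x_n)u_n\cdot\nabla F(u_n)
+\tfrac12\gamma_n^2\Delta F(u_n)\\
&-c\gamma_n^2\big(\|u_n\|^{-1}+\gamma_n\|u_n\|^{-3}\big).
\end{align*}
The first term is nonnegative. Fix $K$ so large that the second
dominates the third, and then fix $R$ and $\mathcal N$.

For large $N$ we have $N^{-\eta}>r$. On the event in the statement,
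$F(u_{n\wedge\tau})$, $n\geq N$, is then a bounded submartingale. It
starts above $-\eta\log N-c$ and never exceeds $c$. On
$\mathcal H=\{\tau<\infty,\ \|u_\tau\|\leq r\}$ it ends below
$\log r+c$. Therefore
\[
\Pp[\mathcal H\mid\mathcal F_N]\leq
\frac{\eta\log N+c}{\alpha\log N-\log R}.
\]
The right side tends to $\eta/\alpha<1$. A path that stays in
$\mathcal N$ and converges to $0$ belongs to $\mathcal H$, so the lemma
follows.
\end{proof}

\section{Main results}

The two halves of the test now fit together.

\begin{theorem}\label{main}
Assume \textbf{(A1)}--\textbf{(A3)}.
\begin{enumerate}
\item If $\Lambda(A,\Sigma)>0$, then $x^*$ is unreachable.
\item If $\Lambda(A,\Sigma)<0$ and $A$ is hyperbolic, then $x^*$ is
stabilizable, by the rule~(\ref{rule}).
\end{enumerate}
For each $\Sigma$, the matrices $A$ allowed by \textbf{(A1)} to which
neither case applies form a set of Lebesgue measure zero.
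\end{theorem}
\begin{proof}
The second statement is Proposition~\ref{sufficient}. For the first,
take $\mathcal N$ and $\pi$ from Lemma~\ref{escape} and put
$\mathcal C_j=\mathcal C\cap\{x_n\in\mathcal N\text{ for all }n\geq j\}$.
By L\'evy's zero-one law, $\Pp[\mathcal C_j\mid\mathcal F_N]\to1$ a.s.\
on $\mathcal C_j$. By Lemmas~\ref{spread} and~\ref{escape},
$\Pp[\mathcal C_j\mid\mathcal F_N]\leq\pi$ for infinitely many $N$,
a.s.\ on $\mathcal C_j$. So every $\mathcal C_j$ is null, and so is
their union $\mathcal C$.

The nonhyperbolic matrices form a null set. On the others, $B$ can
locally be chosen continuous in $A$, so $\Lambda$ is lower
semicontinuous and hence measurable. Along a line $A+tI$, the matrix
$P$ can be kept fixed on each of finitely many intervals of $t$. Adding
$tI$ to $B$ adds $t$ to $\dot V$ for every $V\in\mathcal V$, and hence
to $\Lambda$. So each such line contains finitely many zeros of
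$\Lambda$, and Fubini's theorem gives the last statement.
\end{proof}

The answer depends on the noise only through its covariance, and it
does not depend on the exponents in \textbf{(A2)}. We next identify the
part of the obstruction that is due to the o.d.e.\ alone.

\begin{theorem}\label{single}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $A$ be hyperbolic.
Suppose that every eigenvalue of $A$ with positive real part has
geometric multiplicity one. Then there is a positive definite $\Sigma$
such that $x^*$ is stabilizable for every noise that satisfies
\textbf{(A3)} with this $\Sigma$. Otherwise $x^*$ is unreachable for
every noise that satisfies \textbf{(A3)}.
\end{theorem}
\begin{proof}
Suppose first that an eigenvalue $\zeta$ of $B$ has geometric
multiplicity at least two. A complex quadratic form on a space of
dimension at least two has a nontrivial zero. So there is a nonzero
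$w\in\mathbb C^k$ with $w^TB=\zeta w^T$ and $w^Tw=0$. The real and
imaginary parts of $w$ are orthogonal and have the same length. Thus
$|w^Tu|$ is a multiple of the length of the orthogonal projection of
$u$ on a plane. It follows that $V(u)=\log|w^Tu|$ is subharmonic, and
that its restriction to $S$ is in $W^{1,1}$ and is bounded above.
Moreover $\dot V=\operatorname{Re}\zeta>0$ wherever $V$ is finite. If
$k=2$ then $V\in\mathcal V$, and if $k\geq3$ then Lemma~\ref{smooth}
applies. In both cases $\Lambda>0$, whatever $\Sigma$ is.\\

Suppose now that all the geometric multiplicities are one, so that $B$
has a real cyclic vector $y$. By Lemma~\ref{low} we may assume
$k\geq2$. Every $k\times d$ matrix $P$ with kernel $E$
satisfies~(\ref{PB}) for some positive definite $\Sigma$. Choosing
$\Sigma$ therefore amounts to choosing the inner product on $\R^k$.

For small $t>0$ the matrix $B$ is a polynomial in $T=e^{tB}$, so $y$ is
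cyclic for $T$. Fix such a $t$. For $\epsilon>0$, choose the inner
product in which
\[
e_i=\epsilon^{-i}T^iy,\qquad 0\leq i\leq k-1,
\]
is an orthonormal basis. Then $Te_i=\epsilon e_{i+1}$ for $i\leq k-2$.
So $\|T\theta\|=\epsilon$ for every $\theta$ in the equator
$S'=S\cap\operatorname{span}(e_0,\dots,e_{k-2})$.

Suppose that $V\in\mathcal V$ has $\Delta V\geq0$ and $\dot V\geq-1$.
We may assume that its restriction $v$ to $S$ has mean zero. Then
\begin{equation}\label{equator}
v(\theta)\leq V(T\theta)+t\leq\log\epsilon+\max_Sv+t,\qquad\theta\in S'.
\end{equation}
If $k=2$, then $v=0$. If $k\geq3$, then $v$ has the
form~(\ref{potential}) for a probability measure $\nu$. The lower bound
on $G$ in~(\ref{green}) gives $\max v\leq c$. The upper bound is
integrable over the $(k-2)$-dimensional set $S'$, uniformly in
$\theta'$, so the average of $v$ over $S'$ is at least $-c$. These
constants depend only on $k$. Hence~(\ref{equator}) is impossible for
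small $\epsilon$, and then $\Lambda\leq-1$. Both conclusions now follow
from Theorem~\ref{main}.
\end{proof}

For stochastic gradient descent the matrix $A$ is symmetric, and $k$ is
the Morse index of the critical point.

\begin{corollary}\label{sgd}
Assume \textbf{(A1)}--\textbf{(A3)} with $h=-\nabla f$, and let $x^*$
be a nondegenerate critical point. Let $A_+$ and $\Sigma_+$ be the
compressions of $A$ and $\Sigma$ to the unstable subspace of $A$.
\begin{enumerate}
\item If $k=1$, then $x^*$ is stabilizable.
\item If $k=2$, then $x^*$ is unreachable when
$A_+\Sigma_++\Sigma_+A_+$ is positive definite, and stabilizable when
this matrix has a negative eigenvalue.
\item If $\tr\Sigma_+\geq2\|\Sigma_+\|$, then $x^*$ is unreachable.
This covers isotropic noise whenever $k\geq2$.
\item If $A_+$ has simple eigenvalues, then $x^*$ is stabilizable for
some $\Sigma$. This covers local maxima in every dimension.
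\end{enumerate}
\end{corollary}
\begin{proof}
Here $B=\Sigma_+^{-1/2}A_+\Sigma_+^{1/2}$, so $B+B^T$ is congruent to
$A_+\Sigma_++\Sigma_+A_+$. The first two statements follow from
Lemma~\ref{low} and Theorem~\ref{main}, and the fourth from
Theorem~\ref{single}. For the third, take $V(u)=\log\|y\|$ with
$y=\Sigma_+^{1/2}u$. Then
\[
\dot V=\frac{y^TA_+y}{\|y\|^2}>0,\qquad
\Delta V=\frac{\|y\|^2\tr\Sigma_+-2y^T\Sigma_+y}{\|y\|^4}\geq0,
\]
so $\Lambda>0$.
\end{proof}

A strict form of the trace condition in the third statement is used in
\cite{peres} to prove the transience of walks whose step law is chosen
adaptively.\\

The first part of Theorem~\ref{main} relies on the deterministic
ceiling~(\ref{ceiling}). The Robbins--Monro conditions alone, imposed
on each sample path, exclude no equilibrium of a finite sum with
nondegenerate noise.

\begin{proposition}
Let $Y_{n+1}=H_{I_{n+1}}(x_n)$, where the $I_n$ are i.i.d.\ uniform on
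$\{1,\dots,m\}$ and the $H_i$ are Lipschitz near $x^*$. Suppose that
the vectors $H_i(x^*)$ have sum zero and span $\R^d$. If the upper bound
in~(\ref{ceiling}) is replaced by the requirement
$\sum_n\gamma_n^2<\infty$ a.s., then $x^*$ is stabilizable, whatever
$A$ is.
\end{proposition}
\begin{proof}
A point with $\|x\|\leq r$ can be written as $x=-\sum_it_iH_i(0)$ with
$r\leq t_i\leq cr$. To see this, solve the linear equation and add a
common constant to the $t_i$. An \emph{attempt at scale $r$} uses
$t_1,\dots,t_m$ as the next $m$ step sizes. It succeeds if the indices
drawn are $1,\dots,m$ in this order, which has probability $m^{-m}$.
There is an $L>1$ such that, for small $r$, the iterates stay within
$Lr$ of $0$ during an attempt, and end within $Lr^2$ of $0$ after a
success.

A \emph{round at scale $r$} makes attempts at the scales
$r,Lr,L^2r,\dots$, not exceeding $r^{3/4}$, until one succeeds. All of
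them fail with probability at most $cr^{\zeta}$, for some $\zeta>0$.
After a success we have $\|x\|\leq Lr^{3/2}$, and the round ends with
$\lceil r^{-3}\rceil$ steps of size $r^3$. By Doob's inequality, the
noise accumulated in these steps, stopped on leaving a fixed
neighbourhood of $0$, exceeds $r^{5/4}$ with probability at most
$cr^{1/2}$. We count this as a failure too. Otherwise Gronwall's
inequality keeps the iterates within $cr^{5/4}\leq r/2$ of $0$.

Run rounds at the scales $\delta,\delta/2,\delta/4,\dots$, and switch to
the steps $1/(n+1)$ after a failed round. A successful round at scale
$r$ adds at least $1$ to $\sum_n\gamma_n$ and at most $cr^{3/2}$ to
$\sum_n\gamma_n^2$. The total probability of failure tends to zero with
$\delta$.
\end{proof}

We close with two examples. In both, the noise is i.i.d.\ and bounded,
so $\sum_n\gamma_nM_{n+1}$ converges a.s.\ under every rule. The limit
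set of a bounded path with $\sum_n\gamma_n=\infty$ is then a.s.\ an
internally chain transitive set of the o.d.e.\ \cite{benaim}.

\begin{example}
Let $d=2$, $h(x)=(x_1,9x_2)$, and let the two noise coordinates have
unit variance and correlation $\varrho\in(-1,1)$. Every nonzero
trajectory of the o.d.e.\ is unbounded, so a bounded path with
$\sum_n\gamma_n=\infty$ a.s.\ converges to $0$. The determinant of
$A\Sigma+\Sigma A$ is $36-100\varrho^2$. If $|\varrho|<3/5$, every rule
with $\sum_n\gamma_n=\infty$ leaves the iterates a.s.\ unbounded. If
$|\varrho|>3/5$, the rule~(\ref{rule}), started near $0$, makes them
converge to $0$ with probability as close to one as we wish.
\end{example}

\begin{example}
Let $h=-\nabla f$, where $f$ is a $C^4$ Morse function with bounded
Hessian and $f(x)\to\infty$ as $\|x\|\to\infty$. Let the noise have
identity covariance. The Robbins--Siegmund theorem \cite{siegmund},
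applied to $f(x_n)$, shows that the iterates are a.s.\ bounded under
every rule. On $\{\sum_n\gamma_n=\infty\}$ they therefore converge a.s.\
to a critical point. By Corollary~\ref{sgd}, its index is a.s.\ zero or
one. Every critical point of index one is the limit with positive
probability for some rule and some initial condition.
\end{example}

The test is local, it assumes bounded noise near the equilibrium, and
it does not decide the case $\Lambda=0$.

\end{document}
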